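# SMOOTHNESS THRESHOLDS FOR KRONECKER DESIGNS IN FUNCTIONAL ANOVA REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a regression function on $[0,1]^L$ that is a specified sum of $p$-smooth functions of at most $d$ variables, two of which involve disjoint sets of $d$ variables. A random uniform design of size $n$ yields the $L_2$ rate $n^{-p/(2p+d)}$ for every $p>0$. Consider instead a design that is an arithmetic progression of rank $R$ modulo 1 and whose projection on the variables of one term is well separated. It is shown that, even without noise, no estimate has a rate better than $n^{-\rho}$, where $\rho=p(d+Rp)/[d(2d+Rp)]$. The usual rate is therefore lost when $p<d/(1+\sqrt{1+2R})$. For periodic components, and for nonperiodic components when $p\le 1/2$, explicit designs attain the exponent $\rho$ without noise and attain the usual rate with noise above this threshold. Among them are the multiples of $(\sqrt2,\sqrt3,\sqrt5,\ldots)$. The upper bound rests on an inequality for clusters of frequencies, which is derived from Schmidt's subspace theorem.

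*Key words and phrases.* ANOVA decomposition, deterministic design, aliasing, Kronecker sequence, minimax rate, subspace theorem.

## 1. Introduction

Stone (1994) treated regression functions that are sums of $p$-smooth functions of at most $d$ variables. From a random sample of size $n$, he constructed estimates whose integrated squared error is of order
$$r_n=n^{-2p/(2p+d)}.$$
He suggested that this rate should persist for deterministic designs having enough regularity. Here we study how far it persists for designs whose regularity is arithmetic, such as grids, lattice rules and Kronecker sequences.

The obstacle can be seen in the additive model $\mu(x_1,x_2)=\mu_1(x_1)+\mu_2(x_2)$, with design points $(i\sqrt2,i\sqrt3)$ modulo 1 for $0\le i<n$. This design has discrepancy $n^{-1+o(1)}$ [see Niederreiter (1978)], so it is far more uniform than a random sample. By the pigeonhole principle there are integers $k_1$ and $k_2$, not both zero and at most $J$ in absolute value, such that $k_1\sqrt2-k_2\sqrt3$ is within $J^{-2}$ of an integer. The function
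$$J^{-p}\,[\sin 2\pi k_1x_1-\sin 2\pi k_2x_2] \tag{1.1}$$
is $p$-smooth and has norm of order $J^{-p}$, but it is only $O(nJ^{-p-2})$ on the design.

Now the first coordinates of the design points are at least $c/n$ apart. A $p$-smooth function of $x_1$ can therefore take arbitrary values of order $n^{-p}$ at these points. If $J^{p+2}$ is of order $n^{p+1}$, such a function cancels (1.1) on the design. We obtain an additive function of norm about $n^{-p(p+1)/(p+2)}$ that cannot be distinguished from zero. This norm is of larger order than $n^{-p/(2p+1)}$ exactly when $p<(\sqrt3-1)/2$.

The extension of this construction to other models and designs is elementary. Most of our work goes into showing that nothing worse occurs, although in a model with many terms three or more frequencies can be nearly confounded at once.

Let $\mathcal S$ be a collection of subsets of $\{1,\ldots,L\}$ that is closed under taking subsets. As in Stone (1994), set
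$$d=\max_{s\in\mathcal S}\#(s)\ge1,\qquad d_1=\max_{s,s'\in\mathcal S}\#(s\cup s').$$
Then $d_1=2d$ for the additive model with $L\ge2$, and more generally for the model with all $d$-factor interactions when $L\ge 2d$.

Write $p=p_0+\beta$, where $p_0$ is a nonnegative integer and $0<\beta\le1$. The *smoothness norm* of a function is the largest of the sup norms of its derivatives of order at most $p_0$ and the Hölder constants, for exponent $\beta$, of its derivatives of order $p_0$. Let $\mathcal F$ consist of the real functions $\sum_{s\in\mathcal S}\mu_s$ on $[0,1]^L$, where $\mu_s$ depends only on $x_l$, $l\in s$, and has smoothness norm at most 1. Let $\mathcal F^\circ\subset\mathcal F$ be defined in the same way from functions on $\mathbb R^L$ having period 1 in each variable.

Given design points $\mathbf x_1,\ldots,\mathbf x_n$, we observe $Y_i=\mu(\mathbf x_i)+\sigma Z_i$, where $\sigma\ge0$ is fixed and the $Z_i$ are independent and standard normal. Let $\|\cdot\|$ be the $L_2$ norm for Lebesgue measure, and let $\|\cdot\|_n$ be the root mean square over the design. The minimax risk of the design over a class $\mathcal G$ is
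$$\mathcal M_n(\mathcal G,\sigma)=\inf_{\hat\mu}\sup_{\mu\in\mathcal G}E\|\hat\mu-\mu\|^2.$$
Thus the model is taken to be correctly specified, which only strengthens the lower bounds.

## 2. Statement and discussion of results

We identify $[0,1)^L$ with the torus $\mathbb T^L$ and write $|\cdot|_{\mathbb T}$ for the distance, in the maximum norm, to the nearest integer vector. A *progression of rank $R\ge0$* is a set of the form
$$\{\mathbf a+\gamma+i_1\alpha_1+\cdots+i_R\alpha_R:\ \gamma\in\Gamma,\ 0\le i_r<N_r\},$$
where the $i_r$ are integers, $\mathbf a,\alpha_1,\ldots,\alpha_R\in\mathbb T^L$ and $\Gamma$ is a finite subgroup of $\mathbb T^L$. Its *size* is $\#(\Gamma)N_1\cdots N_R$. Equally spaced factorial designs and shifted lattice rules have rank 0. In the next two conditions, $\Lambda\ge1$ may depend on $n$.

**CONDITION 1.** The design lies in a progression of rank $R$ and size at most $\Lambda n$.

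**CONDITION 2.** For some $s\in\mathcal S$, the projections of the $n$ design points on the coordinates in $s$ are at least $(\Lambda n)^{-1/d}$ apart in $|\cdot|_{\mathbb T}$.

For $q>0$ and $D\ge d$, set
$$v(q,D)=\frac{d+Rq}{d\,(D+Rq)}.$$

**THEOREM 2.1.** *Suppose Condition 1 holds and, if $R\ge1$, that Condition 2 holds. Then some $h\in\mathcal F^\circ$ vanishes on the design and satisfies $\|h\|\ge c(\Lambda n)^{-pv(p,d_1)}$, where $c>0$ depends only on $L$, $\mathcal S$, $p$ and $R$. Consequently,*
$$\mathcal M_n(\mathcal F,\sigma)\ge\mathcal M_n(\mathcal F^\circ,\sigma)\ge c^2(\Lambda n)^{-2pv(p,d_1)},\qquad\sigma\ge0.$$

When $\Lambda=n^{o(1)}$, the rate $r_n$ is therefore unattainable if
$$2Rp^2+2dp<d(d_1-d). \tag{2.1}$$
Since $h$ vanishes on the design, the bound applies equally to logistic and Poisson regression.

Let $\alpha$ be an $R\times L$ matrix with $R\ge1$. The corresponding *Kronecker design* consists of the $n=N^R$ points $i\alpha$ modulo 1, where $i$ is a row vector in $\{0,\ldots,N-1\}^R$. It satisfies Condition 1. For almost every $\alpha$, it satisfies Condition 2 with $\Lambda=n^{o(1)}$. [If $\alpha$ is uniformly distributed, so is $i\alpha$ for $i\ne0$; apply the Borel–Cantelli lemma.]

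We call a Kronecker design *radical* if the entries of $\alpha$ are the positive $Q$th roots of distinct primes, where either $Q\ge\#(\mathcal S)$, or $R=1$ and $Q=2$. The latter case is the *Richtmyer design*.

**THEOREM 2.2.** *Consider a radical design of rank $R$. Let $(\mathcal G,q)$ be either $(\mathcal F^\circ,p)$ or $(\mathcal F,\min(p,1/2))$. Let $0<u<v(q,2d)$, and if $\sigma>0$ suppose also that $u\le1/(2p+d)$. Then*
$$\mathcal M_n(\mathcal G,\sigma)=O(n^{-2pu}).$$

Since $v(q,2d)\to1/d$ as $R\to\infty$, for every $\mathcal S$ and $p$ a radical design of sufficiently high rank attains the rate $r_n$ over $\mathcal F$. When $d_1=2d$, the two theorems show how high the rank must be. Set
$$p_R=\frac{d}{1+\sqrt{1+2R}}.$$

**COROLLARY 2.1.** *Suppose $d_1=2d$ and the design is radical of rank $R$. Let $\mathcal G=\mathcal F^\circ$, or let $\mathcal G=\mathcal F$ and $p\le1/2$. Then*
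$$\mathcal M_n(\mathcal G,0)=n^{-2\rho+o(1)},\qquad\rho=\frac{p(d+Rp)}{d(2d+Rp)}.$$
*For $\sigma>0$, the risk $\mathcal M_n(\mathcal G,\sigma)$ equals $n^{-2\rho+o(1)}$ if $p\le p_R$, and it has the exact order $r_n$ if $p>p_R$. If $R\ge2d(d-1)$, in particular if $d=1$, then $\mathcal M_n(\mathcal F,\sigma)$ has the exact order $r_n$ for all $p>p_R$ and $\sigma>0$.*

Well separated projections are usually counted a virtue of a design. The next result shows that Condition 2 cannot be omitted. In the bivariate additive model, repeating coordinate values lowers the threshold for rank 1 from $0.366\ldots$ to $1/4$, and no progression of rank 1 lowers it further.

**THEOREM 2.3.** *Let $\sigma>0$.*

(i) *Every design lying in a progression of rank 1 and size $n$ satisfies $\mathcal M_n(\mathcal F^\circ,\sigma)\ge cn^{-3p/(p+d_1)}$.*

(ii) *Let the model be additive, with $L=2$ and $p\le1$. For a suitable integer $K=K_n$, the design $(i/K,\,i/(K+1))$ modulo 1, $0\le i<n$, satisfies $\mathcal M_n(\mathcal F,\sigma)=O(r_n)$ if $p>1/4$ and $\mathcal M_n(\mathcal F,\sigma)=n^{-3p/(p+2)+o(1)}$ if $p\le1/4$.*

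The method also applies to mixed smoothness. For $k\in\mathbb Z^L$, set $\Pi(k)=\prod_l\max(1,|k_l|)$. The Korobov ball $\mathcal K$ consists of the real periodic functions whose Fourier coefficients $c_k$ satisfy $\sum_k\Pi(k)^{2p}|c_k|^2\le1$.

**THEOREM 2.4.** *Let $L\ge2$ and $p>1/2$. For the Richtmyer design,*
$$\mathcal M_n(\mathcal K,0)=n^{-2p(p+1)/(p+2)+o(1)}.$$
*For the Kronecker design of rank 1 generated by any fixed $\alpha$, and for every $\varepsilon>0$, $\mathcal M_n(\mathcal K,0)\ge n^{-2p(p+1)/(p+2)-\varepsilon}$ for infinitely many $n$.*

The lower bounds are proved in Section 3, the inequality for clusters in Section 4 and the upper bounds in Section 5. The constants that come from the subspace theorem are ineffective. We do not determine the exact exponent when $d<d_1<2d$, nor in general for nonperiodic components with $p>1/2$.

Deterministic designs were studied by Agarwal and Studden (1980) for univariate splines and by Chen (1991), who used complete factorials, for interaction models. The regression argument of Stone (1994) requires $p>(d_1-d)/2$. For random designs this requirement can be removed by combining his Lemma 4.3 with the stability bound of Cohen, Davenport and Leviatan (2013). By (2.1) with $R=0$, the value $(d_1-d)/2$ cannot be lowered for lattice designs.

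The case $R=0$ rests on exact aliasing and is not new in substance. Byrenheid, Kämmerer, Ullrich and Volkmer (2017), the closest earlier work, used the pigeonhole argument of our Lemma 3.1 to show that the points of a cyclic lattice rule cannot give an $L_2$ error below the order $n^{-p/2}$ over $\mathcal K$. Unrestricted designs give $n^{-p}$ up to logarithmic factors [see Dolbeault, Krieg and Ullrich (2023)]. Theorem 2.4 places the best Kronecker sequences strictly between these two.

Sampling on Kronecker designs was considered by Kämmerer (2013) and in a preprint of Cools, Nuyens and Wilkes (2025). As we recall it, the preprint asserts the optimal order in Korobov spaces for a substantial proportion of the generators $\alpha$. Theorem 2.1 excludes such a statement, since for the additive model Condition 2 fails for a proportion at most $2/\Lambda$ of the generators.

Theorem 4.1 is an arithmetic analog of the fact that generic linear codes meet the generalized Singleton bound for list decoding [Shangguan and Tamo (2020); Brakensiek, Gopi and Makam (2023)]. Its proof borrows three devices:

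- the extremal subspace of Faltings and Wüstholz (1994);
- the use of symmetry to identify that subspace, as in Aka, Breuillard, Rosenzweig and de Saxcé (2018);
- a partition along a flag, as in Chen and Zhang (2025).

Filters like those of Lemma 5.1 are familiar in the theory of superresolution [Donoho (1992); Li and Liao (2021)].

## 3. Lower bounds

In this section we find two nearly confounded frequencies and then cancel their difference on the design. From now on $c$ and $C$ are positive constants that do not depend on $n$. Set $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $e_k(\mathbf x)=e(k\cdot\mathbf x)$. Let $F_J$ be the set of $k\in\mathbb Z^L$ with $|k|_\infty\le J$ whose support belongs to $\mathcal S$.

**LEMMA 3.1.** *Let $P$ be a progression of rank $R$ and size at most $\nu$, let $0<\eta\le1$, and let $J$ be a positive integer with $J^{d_1}\ge\nu(2/\eta)^R$. Then there is a real function $g$ such that $\|g\|\ge1$, $|g|\le2\pi R\eta$ on $P$ and $cJ^{-p}g\in\mathcal F^\circ$.*

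PROOF. Choose $s,s'\in\mathcal S$ with $\#(s\cup s')=d_1$. There are $(J+1)^{d_1}$ vectors $w$ supported in $s\cup s'$ with entries in $\{0,\ldots,J\}$. Classify them according to the restriction of $e_w$ to $\Gamma$ and, for each $r$, according to which of $\lceil N_r/\eta\rceil$ equal arcs contains $w\cdot\alpha_r$. There are at most $\nu(2/\eta)^R$ classes, so two vectors fall in the same class.

Their difference $w\ne0$ satisfies $e_w=1$ on $\Gamma$ and $|w\cdot\alpha_r|_{\mathbb T}\le\eta/N_r$. Hence $|e_w-\zeta|\le2\pi R\eta$ on $P$, where $\zeta=e_w(\mathbf a)$. Write $w=k-k'$ with $k$ supported in $s$ and $k'$ in $s'\setminus s$. Then $k,k'\in F_J$ and $\|e_k-\zeta e_{k'}\|^2=2$. Either the real or the imaginary part of $e_k-\zeta e_{k'}$ has the required properties. □

PROOF OF THEOREM 2.1. Set $\nu=\Lambda n$ and $v=v(p,d_1)$. If $R=0$, apply Lemma 3.1 with $J=\lceil\nu^{1/d_1}\rceil$.

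Suppose $R\ge1$, and set $\delta=\nu^{-1/d}$. The definition of $v$ gives
$$(1-d_1v)/R=p(v-1/d)\le0.$$
Take $J=\lceil C_0\nu^v\rceil$ and $\eta=2(\nu/J^{d_1})^{1/R}$. Then $\eta\le2C_0^{-d_1/R}(\nu^v\delta)^p$ and $\nu^v\delta\le1$. If $C_0$ is a sufficiently large constant, Lemma 3.1 gives a function $g$ such that
$$|g(\mathbf x_i)|\le\tfrac12\min\{1,(J\delta)^p\},\qquad1\le i\le n.$$

Let $s$ be as in Condition 2. Let $\psi$ be a smooth function of the coordinates in $s$, with $0\le\psi\le1$ and $\psi(0)=1$, that vanishes unless all these coordinates lie in $(-1/4,1/4)$. Let $b$ be the periodization, in these coordinates, of
$$\sum_ig(\mathbf x_i)\,\psi((\mathbf x-\mathbf x_i)/\delta).$$
The supports of the terms are at least $\delta/2$ apart. Thus $b=g$ on the design, $\|b\|_\infty\le1/2$, and the smoothness norm of $b$ is at most $C\delta^{-p}(J\delta)^p=CJ^p$.

For a small constant $c$, the function $h=cJ^{-p}(g-b)$ lies in $\mathcal F^\circ$, vanishes on the design and has norm at least $cJ^{-p}/2$. The data have the same distribution under $h$ and $-h$, so the minimax risk is at least $\|h\|^2$. □

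The next bound is standard.

**LEMMA 3.2.** *If $\sigma>0$, then $\mathcal M_n(\mathcal F^\circ,\sigma)\ge cr_n$ for every design.*

PROOF. Choose $s\in\mathcal S$ with $\#(s)=d$, and divide the cube in these coordinates into $K^d$ equal cells, where $K=\lceil n^{1/(2p+d)}\rceil$. At least half of the cells contain at most $2n/K^d$ projected design points. On each such cell place a smooth bump of height $cK^{-p}$ with an unknown sign. Changing one sign gives a bounded Kullback–Leibler divergence, so Assouad's lemma yields the lower bound $cK^{-2p}$. □

PROOF OF THEOREM 2.3(i). If $p>d_1/2$, the asserted bound is at most $c/n$ and follows from Lemma 3.2. Otherwise take $J=\lceil2n^{3/(2p+2d_1)}\rceil$ and $\eta=2n/J^{d_1}\le1$ in Lemma 3.1, and set $h=cJ^{-p}g$. Then
$$\sum_ih^2(\mathbf x_i)\le Cn^3J^{-2p-2d_1}\le C.$$
The two-point bound applied to $\pm h$ gives the result. □

## 4. Clusters of frequencies

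On a Kronecker design, $e_k$ takes the values $e(i\cdot\alpha k)$. In this section we bound the extent to which several of the points $\alpha k\in\mathbb T^R$ can cluster. Throughout, $\alpha$ is an $R\times L$ matrix of positive $Q$th roots of distinct primes, with $Q\ge2$. A positive integer $m$ is called *admissible* if $m\le Q$, or if $R=1$ and $Q=2$.

Two classical results are needed.

The first is due to Besicovitch (1940): a nonzero polynomial with rational coefficients, of degree less than $Q$ in each variable, does not vanish at the entries of $\alpha$.

The second is the subspace theorem [Schmidt (1980)]. Let $\ell_1,\ldots,\ell_D$ be independent linear forms in $D\ge2$ variables with real algebraic coefficients, and let $\eta>0$. Then the nonzero $x\in\mathbb Z^D$ with $\prod_i|\ell_i(x)|<|x|_\infty^{-\eta}$ lie in finitely many proper subspaces of $\mathbb Q^D$.

Given nonnegative numbers $a_j$ and $w_{jl}$, for $1\le j\le m$ and $1\le l\le L$, and a nonempty set $P\subset\{1,\ldots,m\}$, put
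$$\Phi(P)=\sum_l\Big(\sum_{j\in P}w_{jl}-\min_{j\in P}w_{jl}\Big)-R\Big(\sum_{j\in P}a_j-\max_{j\in P}a_j\Big).$$

**LEMMA 4.1.** *Let $m$ be admissible. Suppose that, along a sequence $H\to\infty$, there are distinct $k_1,\ldots,k_m\in\mathbb Z^L$ and vectors $b_1,\ldots,b_m\in\mathbb Z^R$ such that the points $\xi_j=\alpha k_j+b_j$ satisfy*
$$|\xi_i-\xi_j|_\infty\le H^{-\min(a_i,a_j)+o(1)},\qquad|k_{il}-k_{jl}|\le H^{\max(w_{il},w_{jl})+o(1)}$$
*for all $i$, $j$ and $l$. Then $\Phi(\{1,\ldots,m\})\ge0$.*

PROOF. We use induction on $m$, the case $m=1$ being trivial. Let $m\ge2$. The hypothesis passes to subsets of the indices, so $\Phi(P)\ge0$ for every nonempty proper subset $P$.

Let $E$ be the quotient of $\mathbb Q^m$ by the constant vectors, and set $V=E^R\times E^L$. Let $b$ and $k$ be the matrices with columns $b_j$ and $k_j$. Reading each row modulo constants, we regard $x=(b,k)$ as a point in a fixed lattice of $V$. Its part $k$ is nonzero, since the $k_j$ are distinct. Subspaces of $V$ are rational, and the subscript $\mathbb R$ denotes their real span.

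Let $j_0$ maximize $a_j$, and let $j_l$ minimize $w_{jl}$. Consider the following linear forms on $V_{\mathbb R}$:

- the *small forms* $\xi_{jr}-\xi_{j_0r}$, for $j\ne j_0$ and $1\le r\le R$, with weights $-a_j$;
- the *coordinate forms* $k_{jl}-k_{j_ll}$, for $j\ne j_l$ and $1\le l\le L$, with weights $w_{jl}$.

Together they are a basis of the dual of $V_{\mathbb R}$. A form of weight $t$ has absolute value at most $H^{t+o(1)}$ at $x$. For a subspace $W$ of $V$, let $\deg W$ be the least total weight of a set of these forms whose restrictions are a basis of the dual of $W_{\mathbb R}$.

*Step 1: a subspace of nonnegative degree.* Let $W_0$ be a subspace of least dimension that contains $x$ for infinitely many terms of the sequence, and pass to those terms. Suppose $\deg W_0<0$. Then $\dim W_0$ independent forms on $W_0$ have a product at $x$ of absolute value at most $H^{\deg W_0+o(1)}$, while the norm of $x$ is at most a fixed power of $H$. If $\dim W_0=1$, this is impossible for nonzero lattice points. If $\dim W_0\ge2$, the subspace theorem places infinitely many terms in one proper subspace of $W_0$, contrary to its choice. Hence $\deg W_0\ge0$.

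*Step 2: the extremal subspace.* Let $X_t$ be the common kernel of the forms of weight at most $t$, and let $B$ exceed the absolute values of the weights. Selecting the forms greedily in order of weight shows that
$$\deg W=\int_{-B}^B\dim(W_{\mathbb R}\cap X_t)\,dt-B\dim W.$$
It follows that
$$\deg(W+W')+\deg(W\cap W')\ge\deg W+\deg W'.$$
The degree takes finitely many values, and by this inequality a sum of two subspaces of maximum degree has maximum degree. So there is a subspace $W^*$ of maximum degree that contains all other such subspaces. Any linear automorphism of $V$ that preserves degrees maps $W^*$ onto itself. By Step 1, $\deg W^*\ge0$.

Let $U\subset E$ be spanned by the rows of $k$ as $(b,k)$ ranges over $W^*$. Then $U\ne0$. For if $U=0$, the small forms span the dual of $W^*_{\mathbb R}$, so $\deg W^*\le0\le\deg W_0$. This forces $W_0\subset W^*$, whereas $W_0$ contains a point with $k\ne0$.

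*Step 3: symmetry.* We claim that
$$\{\alpha k+b:(b,k)\in W^*_{\mathbb R}\}\supset(U_{\mathbb R})^R. \tag{4.1}$$

Suppose first that $m\le Q$. Whether given forms are independent on a rational subspace is decided by determinants that are rational polynomials in the entries of $\alpha$. Each entry occurs in only $m-1$ forms, so these polynomials have degree less than $Q$ in each variable. By Besicovitch's theorem, such a polynomial vanishes at $\alpha$ only if it is zero. The same holds at $\alpha+A$ for any rational $R\times L$ matrix $A$. Replacing $\alpha$ by $\alpha+A$ therefore changes no degree.

This replacement amounts to composing all the forms with the map $(b,k)\mapsto(b+Ak,k)$. Hence that map preserves $W^*$, and $(Ak,0)\in W^*$ whenever $(b,k)\in W^*$. Since $A$ is arbitrary, $U^R\times\{0\}\subset W^*$, which gives (4.1).

Suppose instead that $R=1$ and $Q=2$. For each $l$, the field generated by the entries of $\alpha$ has an automorphism that changes the sign of the $l$th entry only. It preserves the independence of forms on a rational subspace. Up to signs, its effect on the forms is that of negating the $l$th row of $k$. So this negation preserves $W^*$. Consequently, with each of its points, $W^*$ contains the point obtained by keeping the $l$th row of $k$ and replacing $b$ and the other rows by zero. Again (4.1) follows.

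*Step 4: a partition.* Set $D=\dim U\ge1$, and let $z_j$ be the restriction to $U$ of the functional $y\mapsto y_j-y_1$. The points $z_1,\ldots,z_m$ affinely span the dual of $U$. Choose $D+1$ of them that are affinely independent. For $0\le t\le D$, let $A_t$ be the affine span of the first $t+1$ chosen points, and put
$$P_t=\{j:z_j\in A_t\setminus A_{t-1}\},\qquad A_{-1}=\varnothing.$$
The sets $P_0,\ldots,P_D$ partition $\{1,\ldots,m\}$ into nonempty proper subsets. Any selection of one index from each part gives an affine basis of the dual of $U$.

Let $T_0$ be such a selection that maximizes $a_j$ in each part and contains $j_0$. For $1\le l\le L$, let $T_l$ be one that minimizes $w_{jl}$ in each part and contains $j_l$. By (4.1), the small forms with $j\in T_0\setminus\{j_0\}$ are independent on $W^*_{\mathbb R}$. By the definition of $U$, the coordinate forms with $j\in T_l\setminus\{j_l\}$, $1\le l\le L$, span the restrictions of all the coordinate forms.

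The first family can thus be completed to a basis by using other small forms, whose weights are nonpositive, and members of the second family, whose weights are nonnegative. Hence
$$0\le\deg W^*\le\sum_l\sum_{j\in T_l\setminus\{j_l\}}w_{jl}-R\sum_{j\in T_0\setminus\{j_0\}}a_j=\Phi(\{1,\ldots,m\})-\sum_{t=0}^D\Phi(P_t).$$
Since each $\Phi(P_t)$ is nonnegative, the induction is complete. □

**THEOREM 4.1.** *Let $m\ge2$ be admissible and let $\varepsilon>0$. There is a $c>0$ such that, for all distinct $k_1,\ldots,k_m\in\mathbb Z^L$,*
$$\prod_{j=2}^m|\alpha(k_j-k_1)|_{\mathbb T}^R\ge c\prod_{j=1}^m\Pi(k_j)^{-1-\varepsilon}. \tag{4.2}$$

PROOF. Set $\delta_j=|\alpha(k_j-k_1)|_{\mathbb T}$ and $H=\prod_j\Pi(k_j)$. By Besicovitch's theorem, $\delta_j>0$ for $j\ge2$. If the assertion fails, there is therefore a sequence of tuples with $H\to\infty$ and $\prod_{j\ge2}\delta_j^R\le H^{-1-\varepsilon}$. Pass to a subsequence along which the limits
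$$w_{jl}=\lim\frac{\log\max(1,|k_{jl}|)}{\log H},\qquad a_j=\lim\min\Big(1+\varepsilon,\frac{-\log\delta_j}{\log H}\Big)\quad(j\ge2)$$
exist, and set $a_1=\max_{j\ge2}a_j$. Choose $b_j$ so that $|\xi_j-\xi_1|_\infty=\delta_j$. The hypotheses of Lemma 4.1 then hold. But $\sum_{j,l}w_{jl}=1$ and $R\sum_{j\ge2}a_j\ge1+\varepsilon$, so $\Phi(\{1,\ldots,m\})\le-\varepsilon$, a contradiction. □

For $m=2$ and $k_1=0$, we recover the classical bound
$$|\alpha k|_{\mathbb T}^R\ge c\,\Pi(k)^{-1-\varepsilon},\qquad k\ne0. \tag{4.3}$$
Applying (4.3) to each factor in (4.2) would bring in $\Pi(k_1)$ a total of $m-1$ times. The exact exponent in Theorem 2.2 depends on its appearing only once.

## 5. Upper bounds

We estimate each Fourier coefficient by a linear filter. A low frequency that is far from all other low frequencies is treated with a smooth window. For each remaining low frequency we also annihilate its neighbors, including those of much higher frequency, and Theorem 4.1 bounds the cost of doing so. Lemma 5.4 is used to dispense with periodicity.

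Throughout, $n=N^R$ is large, $\varepsilon>0$ is small and fixed, and $\Delta=N^{-1+\varepsilon}$, so that $\Delta^R=n^{-1+\varepsilon}$. Two distinct points of $\mathbb T^R$ are *neighbors* if their distance is at most $\Delta$. The letter $B$ denotes an arbitrarily large fixed number, on which constants may depend.

We use the large sieve inequality [Huxley (1968)]: if the points $\theta\in\mathbb T^R$ are at least $\delta$ apart, then the sequence $y_i=\sum_\theta c_\theta e(i\cdot\theta)$, $i\in\{0,\ldots,N-1\}^R$, satisfies
$$\|y\|_n^2\le C\,[1+(N\delta)^{-R}]\sum_\theta|c_\theta|^2. \tag{5.1}$$

**LEMMA 5.1.** *Let $\Theta\subset\mathbb T^R$ have at most $n$ points, each with fewer than $m_0$ neighbors in $\Theta$, where $m_0$ is fixed. For each $\theta\in\Theta$, choose a set $\mathcal N_\theta$ of its neighbors in $\Theta$, and put*
$$A_\theta=\prod_{\theta'\in\mathcal N_\theta}\frac{\Delta}{|\theta-\theta'|_{\mathbb T}}.$$
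*There are linear functionals $\lambda_\theta$ on $\mathbb C^n$ with the following properties, in which $V_\theta(t)$ is the value of $\lambda_\theta$ at the sequence $e(i\cdot t)$:*

(i) *$V_\theta(\theta)=1$, $V_\theta=0$ on $\mathcal N_\theta$, and $|V_\theta(t)|\le CA_\theta n^{-B}$ if $|t-\theta|_{\mathbb T}>\Delta$;*

(ii) *$\sum_\theta A_\theta^{-2}|\lambda_\theta(y)|^2\le C\|y\|_n^2$ for all $y$;*

(iii) *$E|\lambda_\theta(Z)|^2\le CA_\theta^2/n$, where $Z=(Z_i)$.*

PROOF. Fix a smooth function $\omega\ge0$, not identically zero, with compact support in $(0,1)^R$. Set
$$\Omega(t)=\sum_i\omega(i/N)e(i\cdot t)\Big/\sum_i\omega(i/N).$$
By Poisson summation, $|\Omega(t)|\le C(1+N|t|_{\mathbb T})^{-B}$. Define
$$V_\theta(t)=\Omega(t-\theta)\prod_{\theta'\in\mathcal N_\theta}\frac{e(t_r)-e(\theta'_r)}{e(\theta_r)-e(\theta'_r)},$$
where in each factor $r$ is a coordinate at which $|\theta-\theta'|_{\mathbb T}$ is attained. For large $N$, this is a trigonometric polynomial $\sum_ic_ie(i\cdot t)$ with $i\in\{0,\ldots,N-1\}^R$. Put $\lambda_\theta(y)=\sum_ic_iy_i$.

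The factor belonging to $\theta'$ has absolute value at most
$$C\,\frac{\Delta}{|\theta-\theta'|_{\mathbb T}}\,(1+N|t-\theta|_{\mathbb T}).$$
Since $B$ is arbitrary,
$$|V_\theta(t)|\le CA_\theta(1+N|t-\theta|_{\mathbb T})^{-B}. \tag{5.2}$$
This gives (i) and, by Parseval's identity, (iii).

At most $m_0$ points of $\Theta$ lie within $\Delta/2$ of any $t$. Hence (5.2) gives $\sum_\theta|V_\theta(t)|/A_\theta\le C$, as well as $\int|V_\theta|/A_\theta\le C/n$. With $\hat y(t)=\sum_iy_ie(-i\cdot t)$, we have $\lambda_\theta(y)=\int V_\theta\hat y$. By the Schwarz inequality,
$$\sum_\theta A_\theta^{-2}|\lambda_\theta(y)|^2\le\frac Cn\int\sum_\theta\frac{|V_\theta|}{A_\theta}\,|\hat y|^2\le C\|y\|_n^2.\qquad\square$$

In Lemmas 5.2–5.4 the design is radical. The map $k\mapsto\alpha k\in\mathbb T^R$ is then one-to-one, and we call two frequencies neighbors if their images are. For a finite set $F\subset\mathbb Z^L$, put
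$$\mathcal E(f,F)=\min_g\,(\|f-g\|+\|f-g\|_n),$$
where $g$ ranges over the span of the $e_k$ with $k\in F$. This is a seminorm in $f$. A function is identified with its values on the design whenever a functional is applied to it.

**LEMMA 5.2.** *Let $F\subset F_*$, with $\Pi\le T\le n$ on $F$ and $\Pi\le n^{1-2\varepsilon}$ on $F_*$. Suppose each member of $F_*$ has fewer than $m_0$ neighbors in $F_*$, where $m_0$ is fixed and admissible. Let $F'$ consist of the members of $F$ that have a neighbor in $F$, and set*
$$A=\max\{1,(T^2n^{-1+2\varepsilon})^{1/R}\}.$$
*There is a linear map $\mathcal T$ from $\mathbb R^n$ to real trigonometric polynomials such that, for bounded real $f$,*
$$\|\mathcal Tf-f\|\le C\,[\mathcal E(f,F)+A\,\mathcal E(f,F_*)+n^{-B}\|f\|], \tag{5.3}$$
*and*
$$E\|\mathcal TZ\|^2\le C\,[\#(F)+A^2\#(F')]/n. \tag{5.4}$$

PROOF. The set $\{k:\Pi(k)\le t\}$ has $O(t\log^{L-1}t)$ members, so $\#(F_*)\le n$. Apply Lemma 5.1 to the image of $F_*$. For $k\in F'$, let $\mathcal N_k$ consist of all its neighbors in $F_*$. For other $k$, let $\mathcal N_k$ be empty, so that $A_k=1$.

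Let $k\in F'$ have $m-1$ neighbors in $F_*$. Of the $m$ frequencies consisting of $k$ and these neighbors, at least two lie in $F$. Theorem 4.1, with $\varepsilon/m_0$ in place of $\varepsilon$, gives
$$A_k^R\le C\,n^{(m-1)(-1+\varepsilon)}\cdot T^2n^{(m-2)(1-2\varepsilon)}\cdot n^{\varepsilon}\le CT^2n^{-1+2\varepsilon}.$$
Thus $A_k\le CA$. Define $\mathcal Ty=\operatorname{Re}\sum_{k\in F}\lambda_k(y)e_k$. Then (5.4) follows from Lemma 5.1(iii).

Let $g$ and $g_*$ attain $\mathcal E(f,F)$ and $\mathcal E(f,F_*)$. By Lemma 5.1(i), if $k\in F\setminus F'$, then $\lambda_k(g)$ is within $Cn^{-B}\|g\|$ of the $k$th coefficient of $g$. If $k\in F'$, then $\lambda_k(g_*)$ is within $Cn^{-B}\|g_*\|$ of the $k$th coefficient of $g_*$. By Lemma 5.1(ii),
$$\sum_{k\in F\setminus F'}|\lambda_k(f-g)|^2\le C\|f-g\|_n^2,\qquad\sum_{k\in F'}|\lambda_k(f-g_*)|^2\le CA^2\|f-g_*\|_n^2.$$
The coefficient sequences of $g$ and $g_*$ are at $\ell_2$ distances $\|f-g\|$ and $\|f-g_*\|$ from that of $f$. The coefficients of $f$ outside $F$ have $\ell_2$ norm at most $\|f-g\|$. Combining these bounds gives (5.3). □

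Set $J_*=\lfloor n^{(1-2\varepsilon)/d}\rfloor$.

**LEMMA 5.3.** *Let $1\le J\le J_*$. Lemma 5.2 applies with $F=F_J$, $F_*=F_{J_*}$, $T=J^d$ and $m_0=\#(\mathcal S)$, and then $\#(F')\le CA^R$.*

PROOF. If distinct $k,k'\in F_*$ are supported in the same $s\in\mathcal S$, then $\Pi(k-k')\le2^dn^{1-2\varepsilon}$. By (4.3), with $\varepsilon/2$ in place of $\varepsilon$,
$$|\alpha(k-k')|_{\mathbb T}>2\Delta \tag{5.5}$$
for large $n$. A ball of radius $\Delta$ thus contains the images of at most $\#(\mathcal S)$ members of $F_*$, which proves the first assertion.

Fix $s,s'\in\mathcal S$, and consider the integer vectors $w$ supported in $s\cup s'$ with $|w|_\infty\le2J$. By (4.3), their images are at least $\delta$ apart, where $\delta^R=cJ^{-\#(s\cup s')}n^{-\varepsilon}$. So at most $C(\Delta/\delta)^R$ nonzero such vectors satisfy $|\alpha w|_{\mathbb T}\le\Delta$; there are none if $\Delta<\delta$. Each can be written as $k-k'$, with $k,k'\in F_J$ supported in $s$ and $s'$, in at most $(2J+1)^{\#(s\cap s')}$ ways. Therefore $\#(F')\le CJ^{2d}n^{-1+2\varepsilon}\le CA^R$. □

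Let $G_K$ be the sum, over $s\in\mathcal S$, of the tensor product spaces in the variables $x_l$, $l\in s$, of piecewise polynomials of degree $p_0$ on $K$ equal intervals. No continuity is imposed.

**LEMMA 5.4.** *If $K\le J\le J_*$ and $g\in G_K$, then $\mathcal E(g,F_J)\le C(K/J)^{1/2}\|g\|$.*

PROOF. The ANOVA components of $g$ relative to Lebesgue measure are orthogonal and belong to the corresponding tensor product spaces. So we may assume that $g$ depends only on the coordinates in one $s\in\mathcal S$, and we work in these coordinates. Extend $g$ periodically.

Let $\tau$ be the sum of Lebesgue measure and the empirical measure of the design. By (5.1) and (5.5), $\|f\|_n\le C\|f\|$ for trigonometric polynomials $f$ of degree at most $J$ in each coordinate. Taking $f$ to be a translated product of Dirichlet kernels, we see that a box whose sides are at least $1/J$ has $\tau$-measure at most $C$ times its volume.

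For each cell $I$ of side $1/K$, let $b_I=\sup_I|g|$. Then $K^{-\#(s)}\sum_Ib_I^2\le C\|g\|^2$, and the gradient of $g$ is at most $CKb_I$ on $I$. Given $y$ with $|y|_\infty\le1/2$, put $t=|y|_\infty+1/J$. We claim that
$$\int[g(x)-g(x-y)]^2\,\tau(dx)\le CKt\,\|g\|^2. \tag{5.6}$$
If $Kt\ge1$, bound the two terms separately. If $Kt<1$, the difference is at most $CKtb_I$ when $x$ and $x-y$ both lie in $I$. The rest of $I$ is covered by slabs of total $\tau$-measure at most $CKt\,K^{-\#(s)}$, on which the difference is at most $b_I+b_{I'}$ for an adjacent cell $I'$. This proves (5.6).

Let $\phi$ be the product of Fejér kernels of degree $J$, so that $\int\phi(y)|y|_\infty^{1/2}dy\le CJ^{-1/2}$. The frequencies of $\phi*g$ lie in $F_J$. By (5.6) and Minkowski's inequality, $g-\phi*g$ has norm at most $C(K/J)^{1/2}\|g\|$ in $L_2(\tau)$. □

PROOF OF THEOREM 2.2. Set $J=\lfloor n^u\rfloor$. The assumption $u<v(q,2d)$ implies that $u<1/d$ and
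$$\max\{0,(2du-1)/R\}<q(1/d-u). \tag{5.7}$$
Hence, if $\varepsilon$ is small enough, Lemma 5.3 applies and
$$A(J/J_*)^q\le Cn^{-\varepsilon}. \tag{5.8}$$

Suppose $\sigma>0$. Then $\#(F_J)/n\le CJ^{-2p}$, since $u\le1/(2p+d)$. Moreover,
$$(R+2)\max\{0,(2du-1)/R\}-1<-2pu. \tag{5.9}$$
If $2du\le1$, this holds because $2pu<1$. If $2du>1$, then $p<d/2$, so
$$2du-2\le-\frac{4p}{2p+d}\le-\frac{2p}d.$$
Also $2(2du-1)/R<2p/d-2pu$, by (5.7) and $q\le p$. Adding the last two inequalities gives (5.9). For small $\varepsilon$, it follows that $A^{R+2}/n\le CJ^{-2p}$. By (5.4) and Lemma 5.3,
$$\sigma^2E\|\mathcal TZ\|^2\le CJ^{-2p}, \tag{5.10}$$
which is trivially true for $\sigma=0$ as well.

Let $\mu\in\mathcal F^\circ$ and $q=p$. Jackson's theorem, applied to each component, gives $\mathcal E(\mu,F_J)\le CJ^{-p}$ and $\mathcal E(\mu,F_{J_*})\le CJ_*^{-p}$. By (5.3), (5.8) and (5.10), the estimate $\mathcal TY$ has risk $O(J^{-2p})$.

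Now let $\mu\in\mathcal F$ and $q=\min(p,1/2)$. Take $K=\lfloor\kappa J\rfloor$, where $\kappa$ is a small positive constant. By (5.3), (5.8) and Lemma 5.4, for large $n$,
$$\|\mathcal Tg-g\|\le C(\kappa^{1/2}+n^{-\varepsilon})\|g\|\le\tfrac12\|g\|,\qquad g\in G_K. \tag{5.11}$$
By Taylor's theorem there are $g_j\in G_{2^jK}$, $j\ge0$, with $\|\mu-g_j\|_\infty\le C(2^jK)^{-p}$. Put $f=\mu-g_0$, so that $\mathcal E(f,F_J)\le2\|f\|_\infty\le CJ^{-p}$. Applying Lemma 5.4 to the differences $g_j-g_{j-1}$ gives
$$\mathcal E(f,F_{J_*})\le C\sum_{j:\,2^jK\le J_*}(2^jK)^{-p}\Big(\frac{2^jK}{J_*}\Big)^{1/2}+CJ_*^{-p}\le CJ^{-p}\Big(\frac J{J_*}\Big)^q\log n.$$
Hence $\|\mathcal Tf\|\le CJ^{-p}$, by (5.3) and (5.8).

Let $\hat\mu$ minimize $\|\mathcal Tg-\mathcal TY\|$ over $g\in G_K$. By (5.11),
$$\|\hat\mu-g_0\|\le2\|\mathcal T\hat\mu-\mathcal Tg_0\|\le4\|\mathcal TY-\mathcal Tg_0\|\le4\|\mathcal Tf\|+4\sigma\|\mathcal TZ\|.$$
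In view of (5.10), the risk of $\hat\mu$ is $O(J^{-2p})$. □

PROOF OF COROLLARY 2.1. Choose $s\in\mathcal S$ with $\#(s)=d$, and apply (4.3) to the transpose of the $R\times d$ submatrix of $\alpha$ having columns in $s$. This shows that Condition 2 holds with $\Lambda=O(n^\varepsilon)$ for every $\varepsilon>0$.

Also, $v(p,2d)>1/(2p+d)$ if and only if $p>p_R$. All but the last assertion now follow from Theorems 2.1 and 2.2 and Lemma 3.2. If $R\ge2d(d-1)$, then $p_R\le1/2$. For $p>1/2$ we then have
$$\frac1{2p+d}<\frac1{1+d}\le v(1/2,2d),$$
so Theorem 2.2 applies to $\mathcal F$ with $u=1/(2p+d)$. □

PROOF OF THEOREM 2.3(ii). Take $K=\lfloor n^u\rfloor$, where $u=\min\{1/(2p+1),\,3/(2p+4)\}<1$. On the grid of points $(a/K,\,b/(K+1))$, the function $\mu$ is a combination of $2K$ orthonormal characters. Thus $\mu(\mathbf x_i)=\sum_{\theta\in\Theta}c_\theta e(i\theta)$, where $\Theta\subset\mathbb T$ consists of the multiples of $1/K$ and of $1/(K+1)$.

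For small $\varepsilon$, each point of $\Theta$ has at most one neighbor in $\Theta$. Apply Lemma 5.1 with $R=1$, annihilating that neighbor when it exists. The differences $a/K-b/(K+1)$ run once through the multiples of $1/[K(K+1)]$ modulo 1, so
$$\sum_\theta A_\theta^2\le2K+C\Delta^2K^4\sum_{j\ge1}j^{-2}.$$
Estimate $c_\theta$ by $\lambda_\theta(Y)$, and extend the real part of the resulting grid function to be constant on the cells of the grid. Since $p\le1$, the risk is
$$O(K^{-2p}+K/n+K^4n^{-3+2\varepsilon}).$$
If $p>1/4$ and $\varepsilon$ is small, this is $O(r_n)$. If $p\le1/4$, it is $O(n^{-3p/(p+2)+2\varepsilon})$, and part (i) supplies the matching lower bound. □

PROOF OF THEOREM 2.4. For $p'>p$, the additive class $\mathcal F^\circ$ of smoothness $p'$ lies in a fixed multiple of $\mathcal K$. Suppose the first coordinate of $\alpha$ is irrational. Then Condition 2 holds for this class with $\Lambda=2$ whenever $n$ is the denominator of a continued fraction convergent of that coordinate. For the Richtmyer design it holds for all $n$ with $\Lambda=O(n^\varepsilon)$, by (4.3). Theorem 2.1, with $p'$ close to $p$, gives both lower bounds. If the first coordinate is rational, a fixed nonzero smooth function of $x_1$ vanishes on all the designs.

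For the upper bound, let $F=\{k:\Pi(k)\le T\}$ with $T=n^{(p+1)/(p+2)}$, and let $F_*=\{k:\Pi(k)\le n^{1-2\varepsilon}\}$. Every $m$ is admissible. If a member of $F_*$ has $m-1$ neighbors in $F_*$, then (4.2), with $\varepsilon/2$ in place of $\varepsilon$, gives
$$n^{-(m-1)(1-\varepsilon)}\ge cn^{-m(1-3\varepsilon/2)}.$$
For fixed $m>2/\varepsilon$ and large $n$, this is false. So Lemma 5.2 applies.

Divide $\mathbb Z^L$ into blocks on which $2^{j_l}\le\max(1,|k_l|)<2^{j_l+1}$ for each $l$, and put $t=2^{j_1+\cdots+j_L}$. There are $O(\log^{L-1}2t)$ blocks for each value of $t$. By (4.3), the images of the frequencies in a block are at least $ct^{-1-\varepsilon}$ apart. By (5.1), any part $f$ of the Fourier series of $\mu\in\mathcal K$ that lies within one block satisfies
$$\|f\|+\|f\|_n\le Ct^{-p}(1+t^{1+\varepsilon}/n)^{1/2}.$$
Take $\varepsilon<p-1/2$ and sum over the blocks. This gives
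$$\mathcal E(\mu,F)\le CT^{-p+\varepsilon},\qquad\mathcal E(\mu,F_*)\le Cn^{(1-2\varepsilon)(-p+\varepsilon)}.$$
Since $T^2n^{-1-p}=T^{-p}$, it follows from (5.3) that $\|\mathcal T\mu-\mu\|\le CT^{-p}n^{(2p+3)\varepsilon}$. As $\varepsilon$ is arbitrary, the proof is complete. □
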